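\documentclass[12pt]{article}

\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ANY}{\mathsf{ANY}}
\newcommand{\CMO}{\mathsf{CMO}}
\newcommand{\Exp}{\mathit{Exp}}
\newcommand{\sav}{\mathrm{sav}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{What is a clock worth? Super experts and common knowledge in synchronous gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ gossiping agents who can all call each other, who exchange only secrets, and who share a global clock. A super expert is an agent who knows that everyone knows all secrets. When any call is permitted and $n\geq 3$, we prove that the least number of calls making everyone a super expert is $\binom n2+n-3$. This is exactly one call fewer than without a clock. A single super expert still takes $2n-3$ calls, and for $n\geq4$ it is never the case that everyone knows that everyone is a super expert.
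We then assume common knowledge that each pair of agents may call only once. For $n\geq4$ it is common knowledge that everyone knows all secrets only after all $\binom n2$ calls. Yet everyone can be a super expert earlier, which refutes a conjecture of van Ditmarsch, Gattinger and Ramezanian. The number of calls that can be saved in this way is unbounded: it is at least of order $(\log n)^{1/3}$, and at most $2n-4$.
\end{abstract}

\section{Introduction}

In the gossip problem each of $n$ agents starts with one secret, and two agents in a telephone call tell each other all the secrets they have. An agent who has every secret is an \emph{expert}. She may still be unsure about the others, because she does not see their calls. Van Ditmarsch, Gattinger and Ramezanian~\cite{DGR} call her a \emph{super expert} once she knows that all agents are experts, and they call a sequence of calls \emph{super-successful} if it makes everyone a super expert.

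In \emph{synchronous} gossip a global clock ticks at every call, so that an agent can count the calls in which she has no part. In \emph{asynchronous} gossip she cannot. We ask how much the clock helps.

\paragraph*{Survey of related work}
For $n\geq4$ it takes $2n-4$ calls to make everyone an expert~\cite{BS,Tij}. If agents also tell each other what they know about other agents, shared knowledge of any depth $d$ is reached in $(d+1)(n-2)$ calls~\cite{CHMMR,HM17}. If they exchange only secrets, higher-order knowledge is far more expensive.

For the protocol $\ANY$, which permits any call, \cite{DGR} shows that $2n-3$ calls suffice for one super expert and that $\binom n2+n-2$ calls suffice for super success. Van Ditmarsch and Gattinger~\cite{DG24} prove that both numbers are optimal in asynchronous gossip. They also prove, again for asynchronous gossip, that the next level of shared knowledge is unattainable~\cite{DG22,DG24}. We borrow from them the notion of a \emph{lucky} agent, who learns that another agent is an expert without a call that shows it, and the plan of obtaining a lower bound by limiting luck.

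Less is known with a clock. Examples in~\cite{DGR} save one call for three and for four agents, and that paper asks whether anything can be saved for five or more. Whether a clock permits more than super success is mentioned as unsettled in the recent work~\cite{CDFGRS}.

The protocol $\CMO$ (Call Me Once)~\cite{DEPRS} permits one call for each pair of agents. If it is commonly known, in the sense of~\cite{DGKP}, then after $\binom n2$ ticks it is common knowledge that all are experts~\cite{DGR}. For four agents super success can come one call earlier. It is conjectured in~\cite{DGR} that common knowledge then comes earlier as well, and it is suggested that this may be so for every $n\geq4$. Common knowledge in asynchronous gossip is studied in~\cite{AW}. Refuting common knowledge by a chain of indistinguishable runs is a standard method~\cite{HM90}.

\paragraph*{Our contribution}
We use the semantics of~\cite{DGR}, without its engaged agents. The network is complete, calls are made one at a time, and each agent in a call sees which secrets the other one had. For synchronous $\ANY$ we prove the following.
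\begin{itemize}
\item For $n\geq3$ the shortest super-successful sequence has $\binom n2+n-3$ calls (Theorem~\ref{thm.any}). So the clock always saves one call, and never two.
\item For one super expert the clock saves nothing (Theorem~\ref{thm.one}).
\item For $n\geq4$ no higher level of shared knowledge is attainable (Theorem~\ref{thm.limit}).
\end{itemize}
For synchronous known $\CMO$ and $n\geq4$ we prove the following.
\begin{itemize}
\item Common knowledge that all are experts never holds before call $\binom n2$ (Corollary~\ref{cor.ck}), whereas super success can (Proposition~\ref{prop.early}). So the conjecture fails for every $n\geq4$.
\item Super success can come $k$ calls early, for any $k$, once $n\geq 2^{ck^3}$ for a suitable constant $c$ (Theorem~\ref{thm.many}). It cannot come more than $2n-4$ calls early (Proposition~\ref{prop.cmolower}).
\end{itemize}
The two bounds in the last item are far apart, and we do not close the gap.

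\paragraph*{Examples}
Five agents need thirteen calls for super success in asynchronous $\ANY$. With a clock, these twelve suffice:
\[ pa;pb;qr;pq;pr;qa;qb;pa;pb;ra;rb;ab. \]
Every pair except $q,r$ has a call after which both are experts. Agent $r$ finds her secret with $p$ in the fifth call. She first gave it away in the third, so the fourth was between $p$ and $q$, and $q$ is an expert. Agent $q$ has to identify the fifth call. Right after it she finds that $a$ and $b$ have different sets of secrets, both without that of $r$. So it was between $p$ and $r$, and $r$ is an expert.

In known $\CMO$ the sequence $ab;cd;ac;bd;ad$ is super-successful for four agents. But $c$ cannot tell it from $ab;cd;ac;ad;bd$. Agent $b$ cannot tell that from $ab;ac;ad;cd;bd$, and $a$ cannot tell that from $ab;ac;ad;bc;cd$, where $b$ lacks the secret of $d$. So success is not common knowledge.

\paragraph*{Outline}
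Section~\ref{sec.any} fixes the semantics and treats $\ANY$. Section~\ref{sec.cmo} treats known $\CMO$, and Section~\ref{sec.many} gives the construction that saves arbitrarily many calls. Section~\ref{sec.conclusion} concludes. Appendix~A deals with common knowledge for four agents.

\section{Synchronous gossip for super experts}\label{sec.any}

\subsection{Syntax and semantics}

Let $A$ be a set of $n\geq2$ agents. We identify each secret with its owner. A \emph{call} $ab$ is an ordered pair of distinct agents, who are each other's \emph{partners} in it. A \emph{call sequence} $\sigma$ is a finite sequence of calls; its length is $|\sigma|$ and its $i$th call is $\sigma[i]$.

Initially agent $a$ \emph{holds} the set $\{a\}$. An agent \emph{brings} to a call the set she holds just before it. The \emph{content} of a call is the union of the two sets brought to it, and after the call both partners hold the content. A call is \emph{confirming} if its content is $A$.

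\begin{definition}[Epistemic relation]
We write $\sigma\approx_a\tau$ if $|\sigma|=|\tau|$ and, for each $i$ such that $a$ is in $\sigma[i]$ or in $\tau[i]$, we have $\sigma[i]=\tau[i]$ and the partner of $a$ brings the same set to this call in both sequences.
\end{definition}

This is the synchronous relation of~\cite{DGR} with its recursion unfolded. If $\sigma\approx_a\tau$, then the calls of $a$ have the same contents in both.

\begin{definition}[Semantics]
We write $\sigma\models\Exp_a$ if $a$ holds $A$ after $\sigma$, and $\sigma\models K_a\phi$ if $\tau\models\phi$ for all $\tau\approx_a\sigma$. Let $\Exp_A:=\bigwedge_{a\in A}\Exp_a$ and $E\phi:=\bigwedge_{a\in A}K_a\phi$. Agent $a$ is a \emph{super expert} if $K_a\Exp_A$ holds. A sequence is \emph{successful} if it satisfies $\Exp_A$, and \emph{super-successful} if it satisfies $E\Exp_A$.
\end{definition}

We use four elementary facts.
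\begin{itemize}
\item[(F1)] The contents of the calls of one agent increase with time. Any two of them are therefore comparable under inclusion.
\item[(F2)] If $v$ holds a secret $s\neq v$, there is a \emph{chain} from $s$ to $v$: agents $s=v_0,\dots,v_j=v$ and past calls between $v_{i-1}$ and $v_i$, made in that order. The content of each of these calls contains $s$ and is included in the set that $v$ holds.
\item[(F3)] At least $n-2$ calls precede the first confirming call, because the calls up to and including that call connect all agents.
\item[(F4)] If $\sigma$ contains a confirming call between $x$ and $y$, then $\sigma\models K_x\Exp_y$.
\end{itemize}

\subsection{Results for the protocol ANY}

Under $\ANY$ all call sequences are permitted. The clock allows an agent to reason about calls she did not see. However, once there are a few experts, one of them can stand in for another without changing the number of ticks. Luck is therefore confined to the first three experts.

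\begin{lemma}\label{lem.luck}
Let $x\neq y$ and $\sigma\models K_x\Exp_y$, and suppose that $\sigma$ has no confirming call between $x$ and $y$. Let $p,q$ be the agents in the first confirming call. Then one of the following holds.
\begin{itemize}
\item[(i)] $y\in\{p,q\}$.
\item[(ii)] $x\in\{p,q\}$, and $y$ becomes an expert in a call with the other one of $p,q$, just before which $p$ and $q$ are the only experts.
\end{itemize}
\end{lemma}
\begin{proof}
Let $y$ become an expert in call $i$, with partner $w$. From call $i$ on all calls of $y$ are confirming, so none of them is with $x$. In particular $w\neq x$. Let $Z$ be the set of experts just before call $i$.

Suppose there is an $e\in Z\setminus\{x,w\}$. Obtain $\tau$ from $\sigma$ as follows. Replace call $i$ by $ew$. Replace each later call between $y$ and an agent $v$ by $ev$ if $v\neq e$, and by $ew$ if $v=e$. After each replacement the former partner of $y$ is an expert, as she is in $\sigma$. By induction, every agent other than $y$ holds the same set at each moment in $\sigma$ and in $\tau$. Agent $x$ is in none of the removed or inserted calls, so $\sigma\approx_x\tau$. But in $\tau$ agent $y$ has no call from position $i$ on, and never becomes an expert. This contradicts $\sigma\models K_x\Exp_y$.

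Hence $Z\subseteq\{x,w\}$. If $Z$ is empty we have (i). Otherwise $Z$ contains $p$ and $q$, so $Z=\{p,q\}=\{x,w\}$, which is (ii).
\end{proof}

\begin{theorem}\label{thm.any}
For $n\geq3$, the least length of a super-successful sequence in synchronous $\ANY$ is $\binom n2+n-3$.
\end{theorem}
\begin{proof}
Let $\sigma$ be super-successful, with first confirming call between $p$ and $q$. A pair $\{x,y\}$ without a confirming call differs from $\{p,q\}$, so we may assume $y\notin\{p,q\}$. Then case (ii) of Lemma~\ref{lem.luck} applies. The call described there is the first one after which there are more than two experts, and it determines both $x$ and $y$. So at most one pair lacks a confirming call. With (F3) we get $|\sigma|\geq(n-2)+\binom n2-1$.

For the upper bound we generalize the four-agent example of~\cite{DGR}. Let $A=\{p,q,r,b_1,\dots,b_{n-3}\}$, and let $\sigma$ begin with
\[ pb_1;\dots;pb_{n-3};\ \ qr;\ pq;\ pr;\ \ qb_1;\dots;qb_{n-3}. \]
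Here $qr$, $pq$ and $pr$ are calls $n-2$, $n-1$ and $n$. All calls from $pq$ on are confirming, and all agents are now experts. Continue with one call for each pair that has had no confirming call, except $\{q,r\}$. The total length is $(n-2)+\binom n2-1$. By (F4) it remains to show $K_r\Exp_q$ and $K_q\Exp_r$.

Let $\tau\approx_r\sigma$. After call $n-2$ of $\tau$ only $q$ and $r$ hold the secret $r$, whereas $p$ brings $A$ to call $n$. As $r$ is not in call $n-1$, that call is between $p$ and $q$, and it is confirming. So $\tau\models\Exp_q$.

Let $\tau\approx_q\sigma$. After call $n-1$ of $\tau$ agent $p$ is an expert. Calls $n+1,\dots,2n-3$ are $qb_1,\dots,qb_{n-3}$. So after call $n$ each $b_i$ holds the set she brings to $qb_i$, which is $\{p,b_1,\dots,b_i\}$. These sets are pairwise different, and they differ from the sets of $p$ and $r$, which contain $r$. The partners in call $n$ hold equal sets after it, and $q$ is not one of them. Hence they are $p$ and $r$, and $\tau\models\Exp_r$.
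\end{proof}

\begin{theorem}\label{thm.one}
For $n\geq2$, the least length of a sequence after which some agent is a super expert in synchronous $\ANY$ is $2n-3$.
\end{theorem}
\begin{proof}
The upper bound is from~\cite{DGR}: one agent calls all others, and then calls all but the last again.

Let $\sigma\models K_x\Exp_A$, with first confirming call between $p$ and $q$. Let $Y$ be the set of agents other than $x$ who have no confirming call with $x$. If $Y=\emptyset$, then $x$ has at least $n-1$ confirming calls. If $Y=\{y\}$, then $x$ has at least $n-2$, and $y$ becomes an expert in a further one. In both cases $|\sigma|\geq2n-3$ by (F3).

By Lemma~\ref{lem.luck} the only other case is $x\notin\{p,q\}$ and $Y=\{p,q\}$. Suppose $|\sigma|\leq2n-4$. Then $\sigma$ consists of $n-2$ calls that are not confirming, then the call between $p$ and $q$, and then $n-3$ confirming calls of $x$, none with $p$ or $q$. As $x$ becomes an expert, she has such a call. Let $y$ be her partner in call $n$.

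The first $n-1$ calls form a spanning tree, and deleting the edge between $p$ and $q$ leaves two components. Agents $x$ and $y$ bring to call $n$ only secrets from their own components, so these components differ. Say $x$ lies with $p$ and $y$ with $q$. Then $q$ is in one of the first $n-2$ calls. Let $v$ be her last partner among these. We have $v\notin\{x,p\}$, and after call $n-2$ agent $v$ holds everything that $q$ holds. Replacing call $n-1$ by $qv$ therefore affects only the sets of $p$ and $q$, who have no later calls. Agent $x$ cannot distinguish the new sequence from $\sigma$, and in it $p$ is not an expert. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm.limit}
For $n\geq4$, no sequence satisfies $EE\Exp_A$ in synchronous $\ANY$.
\end{theorem}
\begin{proof}
It suffices to consider a successful $\sigma$. Let call $i$ be the first after which all are experts. It is between agents $y$ and $z$, where $z$ was not yet an expert. Take two further agents $a,b$. All agents other than $y,z$ are experts before call $i$.

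Obtain $\tau$ from $\sigma$ by replacing each call after position $i$ that does not involve $a$ by $yz$. After position $i$ agent $a$ meets only experts in both sequences, so $\sigma\approx_a\tau$. From position $i$ on, all calls of $b$ in $\tau$ are with the expert $a$. Obtain $\rho$ from $\tau$ by replacing each call from position $i$ on that does not involve $b$ by $ay$. Then $\tau\approx_b\rho$. In $\rho$ agent $z$ has no call from position $i$ on. Hence $\sigma\not\models K_aK_b\Exp_z$.
\end{proof}

The assumption $n\geq4$ is needed. With three agents and a clock, everyone knows which pair made each call, so that success is common knowledge as soon as it holds.

\section{Common knowledge of the protocol CMO}\label{sec.cmo}

\subsection{Syntax and semantics --- known CMO}

A sequence is \emph{$\CMO$-permitted} if no unordered pair of agents has two calls in it. In \emph{synchronous known $\CMO$} the relations $\approx_a$ are restricted to permitted sequences, and $K_a$ and $E$ are interpreted accordingly. As in~\cite{DGR}, the relations range over all permitted sequences, including those that continue after super success. From here on all sequences are $\CMO$-permitted, and we omit the superscript $\CMO$ used in~\cite{DGR}. Facts (F1)--(F4) still hold.

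A pair of agents is \emph{unused} in a sequence if it has no call there. A sequence is \emph{complete} if no pair is unused. Complete sequences have length $\binom n2$ and are successful.

\begin{definition}[Common knowledge]
Two sequences are \emph{connected} if they are related by the transitive closure of $\bigcup_{a\in A}\approx_a$. A formula is \emph{common knowledge} after $\sigma$ if it holds after all sequences connected to $\sigma$.
\end{definition}

For $n\geq3$, reversing the direction of one call gives a connected sequence, since a third agent does not notice it.

\subsection{Results for common knowledge}

With five or more agents, nothing about the call sequence is common knowledge except what follows from its length.

\begin{theorem}\label{thm.connected}
In synchronous known $\CMO$ with $n\geq5$, any two sequences of the same length are connected.
\end{theorem}
\begin{proof}
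Every sequence has a complete extension, and $\approx_a$ is preserved by taking prefixes of equal length. So it suffices to connect all complete sequences. We show for every $\rho$ that all complete extensions of $\rho$ are connected, by induction on the number of unused pairs.

Let $R$ be the set of pairs unused in $\rho$. If some agent is in no pair of $R$, she cannot distinguish any two complete extensions. This covers the base case. So assume that $R$ covers $A$.

For each $e\in R$, the complete extensions of $\rho$ whose next call is on the pair $e$ are connected, by induction and by reversal of that call. Write $e\equiv f$ if those for $e$ are connected to those for $f$. We must show that the equivalence relation $\equiv$ has one class. We use the following observation.
\begin{itemize}
\item[$(*)$] Let $\alpha$ and $\beta$ be two orderings of the same pairs from $R$, involving at most four agents in all. If every agent holds the same set after $\rho;\alpha$ as after $\rho;\beta$, then the first pairs of $\alpha$ and $\beta$ are equivalent.
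\end{itemize}
Indeed, we can complete both sequences by the same $\tau$, and then $\rho;\alpha;\tau\approx_x\rho;\beta;\tau$ for a fifth agent $x$. In particular, disjoint pairs are equivalent.

Suppose that $R_1$ is a class and that $R_2:=R\setminus R_1$ is not empty. Every pair of $R_1$ meets every pair of $R_2$. If both $R_1$ and $R_2$ contained two disjoint pairs, these would cover the same four agents, and every pair of $R$ would lie within these four. But $R$ covers $A$. So in one of $R_1,R_2$ any two pairs meet, and a pair $uv$ from that part meets all pairs of $R$.

Let $W:=A\setminus\{u,v\}$. All pairs inside $W$ are used in $\rho$, so each agent of $W$ holds all of $W$. Take any other pair of $R$. By symmetry it is $uw$ with $w\in W$. After $\rho;uv;uw$, agents $u,w$ are experts and $v$ holds $u$. After $\rho;uw;uv$, agents $u,v$ are experts and $w$ holds $u$. We distinguish three cases.
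\begin{itemize}
\item If $vw\in R$, append $vw$ to both sequences. Then $u,v,w$ are experts in both.
\item If $vw\notin R$ and $vw'\in R$ for some $w'\in W$, append $vw'$ to both. As $w$ holds $v$ after $\rho$, all of $u,v,w,w'$ are then experts in both.
\item Otherwise $v$ has had a call with each agent of $W$ in $\rho$, and $u,v,w$ are already experts in both.
\end{itemize}
In each case $(*)$ gives $uw\equiv uv$. So all pairs of $R$ are equivalent to $uv$, contradicting $R_2\neq\emptyset$.
\end{proof}

\begin{corollary}\label{cor.ck}
In synchronous known $\CMO$ with $n\geq4$, $\Exp_A$ is common knowledge after $\sigma$ if and only if $|\sigma|=\binom n2$.
\end{corollary}
\begin{proof}
Complete sequences are connected only to complete sequences, which are successful. For the converse, consider a complete sequence in which an agent $z$ is in the last $n-1$ calls. Her last partner lacks the secret $z$ until the last call. So there is an unsuccessful sequence of each length below $\binom n2$, and for $n\geq5$ we apply Theorem~\ref{thm.connected}. The case $n=4$ is in Appendix~A.
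\end{proof}

\subsection{Results for super success}

Let $\sav(n)$ be the largest $k$ such that synchronous known $\CMO$ has a super-successful sequence of length $\binom n2-k$ for $n$ agents.

\begin{proposition}\label{prop.early}
For all $n\geq4$ we have $\sav(n)\geq1$. Hence there is a super-successful sequence after which $\Exp_A$ is not common knowledge.
\end{proposition}
\begin{proof}
Split $A$ into two \emph{sides} $\{b_1,\dots,b_l\}$ and $\{c_1,\dots,c_m\}$, where $l=\lceil n/2\rceil$ and $m=\lfloor n/2\rfloor\geq2$. Let $\sigma$ consist of all calls inside the sides, then the matching $b_1c_1;\dots;b_mc_m$, and then calls for all remaining pairs except $\{b_l,c_1\}$. Every call between the sides is confirming, and every agent has one. So $\sigma$ is successful.

Suppose that $\tau\approx_x\sigma$ and that $y$ lacks the secret $s$ after $\tau$. Then $y\neq x$, and $\{y,s\}$ is the only unused pair of $\tau$. Every partner of $s$ thus has a call with $y$, which must precede her call with $s$. So \emph{the content of every call of $s$ in $\tau$ contains $y$}.

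If $x\in\{b_l,c_1\}$, then this pair is unused in $\tau$ as well. So $s=x$, and $y$ is on the other side. But the content of the first call of $x$ lies within her own side, a contradiction.

Otherwise $x$ has confirming calls with the whole other side, so $y$ is on the side of $x$. Also, $x$ has a partner $w$ in the matching, who brings exactly the other side. In $\tau$ there is no call between $y$ and $w$ before that call, as $w$ lacks $y$, and none after it, as $w$ is then an expert. So $s=w$. But $w$ brings at least two secrets, so she had an earlier call, and its content lacks $y$. This is again a contradiction.

The last claim follows from Corollary~\ref{cor.ck}.
\end{proof}

\begin{proposition}\label{prop.cmolower}
For all $n\geq4$ we have $\sav(n)\leq2n-4$.
\end{proposition}
\begin{proof}
We show that no successful $\sigma$ with $|\sigma|\leq\binom{n-2}2=\binom n2-(2n-3)$ is super-successful. For $n=4$ there is no such $\sigma$, so let $n\geq5$. Let call $i$ be the first after which all are experts. It is between $z$ and $w$, where $z$ was not yet an expert. The other agents are experts before call $i$, so both $z$ and $w$ have earlier partners among them. We choose an earlier partner $x$ of $z$ as follows.
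\begin{enumerate}
\item If $w$ is an expert before call $i$, take any.
\item If not, and $z$ and $w$ have a common earlier partner, take that one.
\item Otherwise the roles of $z$ and $w$ are symmetric. Each of the $n-2\geq3$ other agents is an earlier partner of at most one of them, so we may assume that two are not earlier partners of $w$. Take any earlier partner $x$ of $z$, and let $e\neq x$ be one of those two.
\end{enumerate}
Let $\tau$ agree with $\sigma$ on the first $i-1$ calls and on all calls of $x$. Fill the other positions with distinct pairs that avoid $x$ and $z$ and are unused in the first $i-1$ calls, beginning with $ew$ in case~3. There are enough such pairs because $|\sigma|\leq\binom{n-2}2$.

After position $i$ agent $x$ does not meet $z$, and in case~2 she does not meet $w$. So in each case she meets only experts, in both sequences, and $\sigma\approx_x\tau$. But $z$ is not an expert after $\tau$.
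\end{proof}

\section{Saving arbitrarily many calls}\label{sec.many}

In view of Theorem~\ref{thm.any} one might expect $\sav(n)$ to be bounded. It is not.

\begin{theorem}\label{thm.many}
There is a constant $c$ such that $\sav(n)\geq k$ for all $k\geq1$ and $n\geq2^{ck^3}$. Thus $\sav(n)=\Omega((\log n)^{1/3})$.
\end{theorem}

The idea is as follows. If only $k$ pairs are unused, then an agent $y$ who ends as a non-expert has met all but $k$ of the others before they became experts. Agent $x$ can rule this out in two ways. She can herself make experts of $k+1$ agents who lack the secret $y$. As each agent becomes an expert only once, few agents can use this way. Or she can call many experts in a row, more than $y$ had time to meet. For this she must know that $y$ had met none of them until recently.

The difficulty lies with the first partner of $x$. Their call has to take place before there are any experts, and they cannot call again. We arrange that $x$ learns the recent state of this partner indirectly.

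\subsection{The call sequence}

Fix $k\geq1$ and let $g:=15(k+1)$.

\paragraph*{Agents}
A \emph{family} consists of $g$ \emph{leaves} $x_1,\dots,x_g$ and five further agents $h,e,t,t',z$. We call $z$ its \emph{courier}. A \emph{pool} consists of $g$ \emph{members} and one courier. A \emph{block} consists of $g^2$ families, indexed by $(\alpha,\beta)\in\{1,\dots,g\}^2$, and $2g$ pools $P_1,\dots,P_g,P'_1,\dots,P'_g$. So a block has $g^3$ leaves and $7g^2+2g$ other agents.

The set $A$ consists of $r$ pairs of blocks and a further set $U$ with $M\leq|U|\leq r$. The number $M$ depends only on $k$ and is fixed below. We single out two agents $u_0,u_1\in U$. The sequence $\sigma$ has an opening, $r$ stages, and a closing.

\paragraph*{Opening}
Each family makes the calls
\[ hx_1;\dots;hx_g;\ he;\ tt';\ t'z;\ ze. \]
The courier of each pool calls its members. Now every courier holds all secrets of her family or pool. Then $u_0$ calls all couriers, and after them all other agents of $U$, with $u_1$ last. Finally $u_1$ calls all of $U\setminus\{u_0,u_1\}$. All agents of $U$ are now experts.

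\paragraph*{Stages}
There is one stage for each pair of blocks. It has four steps.
\begin{enumerate}
\item In each of the two blocks the families perform a \emph{check}, one after another in lexicographic order. Let $f_1,\dots,f_g$ be the members of $P_\alpha$ and $f'_1,\dots,f'_g$ those of $P'_\beta$. The check of family $(\alpha,\beta)$ is:
\begin{enumerate}
\item for $i=1,\dots,g$ in turn, $x_it;\ x_it';\ x_ix_1;\dots;x_ix_{i-1}$;
\item $x_1e;\dots;x_ge$;
\item $th;\ hf_1;\dots;hf_g;\ tf'_1;\dots;tf'_g$;
\item for $i=1,\dots,g$ in turn, $x_if_i;\ x_if'_i$.
\end{enumerate}
\item Agent $u_1$ calls all non-leaves of the two blocks, who thereby become experts.
\item Each of these non-leaves calls $k+1$ leaves from each of the two blocks. In stage number $m\leq|U|$, so does the $m$th agent of $U$. No leaf is called twice in this step, and no pair is repeated.
\item The leaves of the two blocks take turns to make a \emph{burst}. If $j$ calls have been made in the stage so far, the next leaf calls, in a row, $j+k+1$ agents of $U$ whom she has not met.
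\end{enumerate}

\paragraph*{Closing}
All pairs that are still unused have a call, except for $k$ pairs inside $U\setminus\{u_0,u_1\}$.

\medskip
The choices in step~3 can be made greedily. Each caller has met at most $g$ leaves before, and $(14g^2+4g+1)(k+1)+g\leq g^3$. Steps 1--3 take $O(g^4)$ calls, and each of the $2g^3$ bursts doubles the number $j+k+1$. So we can fix $M=2^{O(k^3)}$ larger than $k+2$ and than the length of every burst. A leaf has met at most one agent of $U$ before her burst, so step~4 and the closing are possible.

Thus $\sigma$ is $\CMO$-permitted and has length $\binom n2-k$. It is successful by steps 2 and~4. In step~1 all contents lie within the block concerned, because the couriers take no part in it.

\subsection{What a leaf learns from the check}

\begin{lemma}\label{lem.check}
Let $x$ be a leaf, let $h$ and $t$ be as in her family, and let $\tau\approx_x\sigma$. Then in $\tau$, at the time of the call $xt$, agent $h$ holds no secret from $U$.
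\end{lemma}
\begin{proof}
Let $x=x_i$ be in family $(\alpha,\beta)$. Let $W$ be this family without $z$, and let $Q:=\{t,t',x_1,\dots,x_{i-1}\}$.

We first determine what $x$ observes in $\sigma$. In a check, the members of the unprimed pool receive only each other's secrets and those of the family. The members of the primed pool receive only each other's secrets, those of the family, and those held in the unprimed pool. Let $Z_\gamma$ be the union of $P_\gamma$ and all families with first index $\gamma$. By induction, just before the check of $(\alpha,\beta)$, the members of $P_\alpha$ hold only secrets from $P_\alpha$ and from families $(\alpha,\beta')$ with $\beta'<\beta$, and the members of $P'_\beta$ hold only secrets from $P'_\beta\cup\bigcup_{\gamma<\alpha}Z_\gamma$. These two sets are disjoint from each other and from the family of $x$. Note also that the call $th$ has content $W$. We can now read off the following.
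\begin{itemize}
\item[(O1)] The first two calls of $x$ are $hx$ and $xt$. Their contents lie within $W$, and that of $hx$ lacks $t$. The contents of all later calls of $x$ contain $z$.
\item[(O2)] Each agent of $W\setminus\{x,h,t\}$ has a call with $x$ whose content contains $z$ and lies within $W\cup\{z\}$.
\item[(O3)] Each agent of $Q$ has a call with $x$, not earlier than $xt$, to which she brings only secrets from $Q\cup\{h,z\}$.
\item[(O4)] Agents $f_i$ and $f'_i$ bring sets $W\cup F$ and $W\cup F'$ to their calls with $x$, where $f_i\in F$ and $f'_i\in F'$, and where $F$, $F'$, $W$, $\{z\}$ and $U$ are pairwise disjoint.
\end{itemize}
These statements concern only calls of $x$, so they hold in $\tau$ too. The rest of the proof is about $\tau$.

By (O4) and (F2) there is a chain from $t$ to $f_i$ whose contents contain $t$ and lie within $W\cup F$. Its agents then belong to $W\cup F$. Let $\kappa$ be its first call that leads out of $W$, and let $d$ be the agent of $W$ in that call. The content of $\kappa$ meets $F$ and lacks $z$. So $d\neq x$ by (O1). This content is also incomparable with those in (O2), so $d\in\{h,t\}$ by (F1).

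In the same way a chain from $t$ to $f'_i$ gives a call $\kappa'$ and an agent $d'\in\{h,t\}$. The contents of $\kappa$ and $\kappa'$ are incomparable, since $F$ and $F'$ are disjoint. So $d\neq d'$, and by symmetry we may assume $d=h$.

The part of the chain before $\kappa$ runs within $W$ from $t\in Q$ to $h\notin Q$. It therefore contains a call $\kappa_0$ between some $q\in Q$ and some $v\in W\setminus Q$. Suppose that $\kappa_0$ is earlier than $xt$. By (O3) its content lies within $Q\cup\{h,z\}$, so $v=h$. This content contains $t$ but not $x$, whereas the content of $hx$ contains $x$ but not $t$. That contradicts (F1) for $h$.

Hence $\kappa_0$ is not earlier than $xt$, and $\kappa$ is later than $xt$. Just after $\kappa$ agent $h$ holds a subset of $W\cup F$, which is disjoint from $U$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.many}}

\begin{proof}
We show that $\sigma$ is super-successful. Suppose that $\tau\approx_x\sigma$ and that $y$ is not an expert after $\tau$. Then $y\neq x$, and $\tau$ has exactly $k$ unused pairs. We obtain a contradiction by finding $k+1$.

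First let $x$ not be a leaf. In step~3 of some stage she is an expert and calls $k+1$ leaves of a block that does not contain $y$. Each of them brings only secrets from that block. So in $\tau$ none of them meets $y$ before her call with $x$. None meets $y$ afterwards, because she is then an expert. This gives $k+1$ unused pairs.

Now let $x$ be a leaf. She has a call with every other agent, and her call with $y$ is not confirming. All her calls after her check are confirming. So $y$ is the agent $h$ of her family, or a partner of $x$ in the check. In both cases $y\notin U$, and in $\tau$ agent $y$ holds no secret from $U$ at the position where the stage of $x$ begins. For $h$ this follows from Lemma~\ref{lem.check}. For the others it follows from the sets they bring to $x$.

Let $j$ be the number of calls of this stage before the burst of $x$, and consider the $j+k+1$ agents of $U$ in that burst. In $\tau$ none of them meets $y$ before the stage. None meets $y$ during the burst, where all calls involve $x$. None meets $y$ after the burst, when they are experts. So at most $j$ of them meet $y$, which again leaves $k+1$ unused pairs.

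It remains to count agents. A pair of blocks has $N=2(g^3+7g^2+2g)$ agents. Any $n\geq(N+1)(M+N)$ can be written as $rN+|U|$ with $M\leq|U|<M+N$, and then $r\geq|U|$. Finally, $(N+1)(M+N)=2^{O(k^3)}$.
\end{proof}

\section{Conclusion and further research}\label{sec.conclusion}

Under $\ANY$ a global clock is worth exactly one call for super success, and with four or more agents it adds no level of shared knowledge. Under known $\CMO$ the clock does give common knowledge of success, but with four or more agents only at the last possible call. Super success can precede that call by an unbounded margin. Table~\ref{tab.overview} collects the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
setting & goal & least number of calls & source\\
\midrule
asynchronous $\ANY$ & $K_a\Exp_A$ & $2n-3$ & \cite{DG24}\\
 & $E\Exp_A$ & $\binom n2+n-2$ & \cite{DG24}\\
 & $EE\Exp_A$ & unattainable & \cite{DG22,DG24}\\[0.4em]
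synchronous $\ANY$ & $K_a\Exp_A$ & $2n-3$ & Theorem~\ref{thm.one}\\
 & $E\Exp_A$ & $\binom n2+n-3$ & Theorem~\ref{thm.any}\\
 & $EE\Exp_A$ & unattainable & Theorem~\ref{thm.limit}\\[0.4em]
synchronous & $E\Exp_A$ & $\geq\binom n2-2n+4$ & Proposition~\ref{prop.cmolower}\\
known $\CMO$ & & $\leq\binom n2-\Omega((\log n)^{1/3})$ & Theorem~\ref{thm.many}\\
 & common knowledge & $\binom n2$ & Corollary~\ref{cor.ck}\\
\bottomrule
\end{tabular}
\caption{Shortest call sequences for $n\geq4$ agents.}\label{tab.overview}
\end{table}

The main question left open is the growth of $\sav(n)$. Our construction needs exponentially many agents because each burst has to outlast all earlier bursts of its stage. We do not know whether a saving of $n^\varepsilon$ calls is possible for some $\varepsilon>0$, nor whether $\sav(n)=o(n)$. One may also ask which depths of shared knowledge known $\CMO$ can reach before its last call.

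\section*{Appendix A: Common knowledge for four agents}

We complete the proof of Corollary~\ref{cor.ck}. Let $A=\{a,b,c,d\}$. We show that every $\CMO$-permitted sequence $\sigma$ of five calls is connected to an unsuccessful one. Shorter sequences then follow by taking prefixes. After renaming agents and reversing calls, $\sigma$ begins with $ab;ac$ or with $ab;cd;ac$.

\paragraph*{Sequences beginning with $ab;ac$}
We may assume that $\sigma$ is successful, so that it contains $ad$. The third call is not $bc$, since the last two calls would then give the secret $d$ to only two other agents.
\begin{enumerate}
\item The third call is $ad$. Then $\sigma\approx_a ab;ac;ad;bc;cd$, after which $b$ lacks $d$.
\item The third call is $bd$. Then $b$ still needs the call $bc$, so $\sigma$ ends with $ad;bc$ or with $bc;ad$. Replace the last call by $cd$. In the first case $a$ does not notice this, and $b$ lacks $c$. In the second case $b$ does not notice it, and $a$ lacks $d$.
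\item The third call is $cd$. If $ad$ is the fifth call, then $\sigma\approx_a ab;ac;bc;cd;ad$, after which $b$ lacks $d$. If $ad$ is the fourth call, exchange the third and fourth calls. In both orders $a,c,d$ are experts after four calls, so $b$ does not notice this, and we are in case~1.
\end{enumerate}

\paragraph*{Sequences beginning with $ab;cd;ac$}
There are six endings. Writing only the last two calls, we have
\[ ad;bc\ \approx_a\ ad;bd\ \approx_c\ bd;ad
\qquad\text{and}\qquad
bc;ad\ \approx_c\ bc;bd\ \approx_a\ bd;bc. \]
So it suffices to treat the endings $ad;bc$ and $bc;ad$. For these, exchange the second and third calls. The only later partner of $b$ is $c$, who is an expert after three calls in both orders. So $b$ does not notice the exchange, and the new sequence begins with $ab;ac$. \qed

\end{document}
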